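# How Slowly Can an Expert Prior Decay? A Sharp Threshold for Bayesian Optimization with Upper Confidence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert knowledge can enter Bayesian optimization through a Gaussian process mean whose weight $\gamma_n$ decays over time. The regret bound stated for this method, `DynMeanBO`, implies that any $\gamma_n\to0$ preserves the no-regret property of the Upper Confidence Bound (UCB) rule. We show that this is false and find the slowest polynomial decay that is safe. Take $\gamma_n=(n+1)^{-a}$ with $a>0$, the standard confidence parameter, and a dimension $d\ge3$. For the squared exponential kernel, the method is no-regret for all convex bodies, all objectives in the reproducing kernel Hilbert space and all continuous priors if and only if $a\ge1/2$. For Matérn kernels with $\nu>\max(2,d/2)$, the threshold is $\nu/(2\nu+d)$. Below the threshold we construct a domain, an objective and a prior, none depending on the horizon, such that with high probability every query after the initial design is suboptimal by a fixed amount. In this example the weight of the prior tends to zero while its effect on the posterior mean tends to infinity.

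## 1 Introduction

Bayesian optimization (BO) is used when evaluations are expensive, so it is natural to supply it with an expert's belief about the location of the optimum. Because the expert may be wrong, prior-informed methods usually discount that belief over time. The rate of discounting determines how long the advice remains in use.

`DynMeanBO` (Anonymous, n.d.) places the belief in the mean of a Gaussian process (GP), with weight $\gamma_n$. The default decay is exponential, but Theorem 2 of that paper is stated for every $\gamma_n\to0$. It bounds the cumulative regret under UCB by

$$R_N\le C_1\sqrt{N\beta_NG_N}+C_2\sum_{n\le N}\gamma_n, \tag{1}$$

where $\beta_N$ is the confidence parameter and $G_N$ the maximum information gain. The proof asserts that changing the prior mean by $O(\gamma_n)$ changes the posterior mean by $O(\gamma_n)$.

In this paper we determine how far the decay can be slowed. Regression can amplify a small perturbation when the design is ill conditioned. The difficulty is that UCB chooses its own design and tends to sample where its estimate is unreliable. A counterexample must make the algorithm build ever worse designs, indefinitely, using a perturbation that vanishes.

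Our contributions are:

- **Linear regret.** For smooth nondegenerate kernels in dimension $d\ge3$, we construct a convex domain and a continuous prior that trap UCB forever. This holds whenever $\gamma_n\sim n^{-a}$ and an admissible confidence parameter satisfies $\beta_n=O(n^b)$, with $a>0$, $b<1/2$ and $2a+b<1$. In particular, (1) is false in its stated generality.
- **A sharp threshold.** A known misspecification argument shows that $\gamma_n=o(\sqrt{\beta_n/n})$ is safe. For $d\ge3$, the two results identify the critical exponent for the squared exponential (SE) kernel and for Matérn kernels with $\nu>\max(2,d/2)$.

## 2 Background

**Notations.** Vectors are bold, $x_1,\dots,x_d$ are the coordinates of $\mathbf x$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. The kernel $k$ is continuous on $\mathbb R^d$, with $k(\mathbf x,\mathbf x)=1$. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H$, with norm $\|\cdot\|$. A convex body is a compact convex set with nonempty interior.

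### 2.1 Bayesian Optimization

We maximize $f\in\mathcal H$ over a compact set $\mathcal X$ from observations $y_n=f(\mathbf x_n)+\varepsilon_n$. The noise is conditionally $\sigma$-sub-Gaussian, with $\sigma>0$. The cumulative regret is $R_N=\sum_{n\le N}(f(\mathbf x^*)-f(\mathbf x_n))$, where $\mathbf x^*$ is a maximizer. The first $N_0\ge0$ points form an arbitrary initial design, which may be drawn from the expert prior.

### 2.2 Gaussian Process

Given targets $\mathbf v\in\mathbb R^n$ at $\mathbf x_1,\dots,\mathbf x_n$, define

$$\mathcal L(\psi)=\|\psi\|^2+\sigma^{-2}\sum_{t\le n}(v_t-\psi(\mathbf x_t))^2,\qquad \|\psi\|_n^2=\|\psi\|^2+\sigma^{-2}\sum_{t\le n}\psi(\mathbf x_t)^2 .$$

The posterior mean of the zero-mean GP is the minimizer $S_n\mathbf v$ of the loss $\mathcal L$. We also apply $S_n$ to functions, through their values at the design. Expanding $\mathcal L$ around its minimizer gives

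$$\|\psi-S_n\mathbf v\|_n^2\le\mathcal L(\psi)\qquad\text{for all }\psi\in\mathcal H. \tag{2}$$

The posterior standard deviation is $s_n(\mathbf x)=\sup\{\psi(\mathbf x):\|\psi\|_n\le1\}$. Let $G_n$ be the maximum of $\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_n)$ over designs of size $n$ in $\mathcal X$, where $\mathbf K_n$ is the kernel matrix. The self-normalized inequality of Abbasi-Yadkori (2012) states that the event

$$\mathcal E=\big\{\|S_n\boldsymbol\varepsilon\|_n^2\le 2G_n+2\log(1/\delta)\ \text{ for all }n\big\}$$

has probability at least $1-\delta$.

### 2.3 Expert Prior and Acquisition Function

`DynMeanBO` turns an expert density $\pi$ into a function $m=A\pi+B$ with $A>0$. Every continuous function on a convex body has this form. With baseline mean zero, the prior mean at time $n$ is $\gamma_nm$. At each time $n\ge N_0$, the algorithm queries a maximizer $\mathbf x_{n+1}$ of

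$$\alpha_n=\mu_n+\omega_ns_n,\qquad \mu_n=\gamma_nm+S_n(\mathbf y-\gamma_nm),\qquad \omega_n=\beta_{n+1}^{1/2}.$$

We call $(\beta_n)$ *admissible* if it is positive and nondecreasing, $\beta_n/G_n\to\infty$, and $\beta_{2n}\le3\beta_n$ for large $n$. The *standard* choice (Srinivas et al., 2010), used in (1), is $\beta_n=2B_f+300G_n\log^3(n/\delta)$ with $B_f\ge\|f\|^2$. It is admissible because $G_{2n}\le2G_n$.

## 3 Related Work

Decaying expert priors were used in $\pi$BO (Hvarfner et al., 2022), which reweights the acquisition function. Giroux et al. (2026) bound the regret of a prior-shaped UCB rule with decaying trust on finite domains. Our example depends on the prior entering the regression itself, and it uses infinitely many points.

The closest results concern misspecified bandits. Bogunovic & Krause (2021, Lemma 2) show that perturbing each observation by at most $\epsilon$ moves the posterior mean by at most $\epsilon\sqrt n\,s_n/\sigma$. Theorem 1 below applies their argument, and we claim no novelty for that step. Lattimore et al. (2020) study the amplification of misspecification in high dimension. Maran & Szepesvári (2026) control it through Lebesgue constants for i.i.d. designs and through domain splitting online.

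Known failures of optimistic algorithms include misspecification of fixed size (Ghosh et al., 2017) and a confidence radius that is too small (Ben Yahmed et al., 2026). Yarotsky (2013) shows that noise-free expected improvement can be inconsistent. In our example the objective lies in the RKHS, the perturbation tends to zero uniformly, and the standard confidence parameter makes the same algorithm no-regret once the prior is removed. We know of no earlier lower bound in this setting.

## 4 Methodology

### 4.1 A Prior That Is Amplified Faster Than It Decays

We first describe the construction informally. The domain has a corner at the origin, near which $f(\mathbf x)\approx x_3-x_1-x_2$. To make progress, the algorithm must increase $x_3$.

The prior has narrow peaks at points $\mathbf q_1,\mathbf p_1,\mathbf q_2,\mathbf p_2,\dots$ converging to the corner. Each peak holds the algorithm until $\gamma_n$ falls below a prescribed level, which fixes its number of visits up to a constant factor. These numbers grow so fast that the regression nearly interpolates the last four peaks visited.

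The points $\mathbf p_j$ alternate between the first two coordinate directions and pin down the corresponding slopes. Each $\mathbf q_j$ lies slightly above the plane $x_3=0$. The regression can then explain the peaks only through a very large slope in $x_3$. This slope is subtracted from the posterior mean, where it outweighs the exploration bonus. Each new pair of peaks increases it enough to make up for the decay of $\gamma_n$.

### 4.2 Theoretical Analysis

The proofs of the two theorems are in Appendices A and B.

**Safe decay.** The following result covers the exponential schedule of `DynMeanBO`, as well as some schedules that are not summable.

**Theorem 1 (Safe decay).** *Let $\mathcal X$ be compact, $f\in\mathcal H$, $m$ continuous and $(\beta_n)$ admissible. If $0\le\gamma_n=o(\sqrt{\beta_n/n})$, then $R_N=O(\sqrt{N\beta_NG_N})$ with probability at least $1-\delta$.*

**Failure under slower decay.** Call $k$ *regular* if it has two properties:

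- Every $\psi\in\mathcal H$ is $C^2$, with derivatives of order at most two bounded by a constant times $\|\psi\|$.
- The map $\psi\mapsto(\psi(\mathbf 0),\nabla\psi(\mathbf 0))$ is onto $\mathbb R^{d+1}$.

A stationary kernel is regular if it has a positive spectral density with finite fourth moment. This includes the SE kernel and Matérn kernels with $\nu>2$.

**Theorem 2 (Linear regret).** *Let $d\ge3$, let $k$ be regular, and fix $\sigma>0$ and $N_0\ge0$. Let $a>0$ and $0\le b<1/2$ satisfy $2a+b<1$. There exist a convex body $\mathcal X$, a function $f\in\mathcal H$ and $\Delta>0$ with the following property.*

*For every admissible $\beta_n=O(n^b)$, every nonincreasing $\gamma_n\sim n^{-a}$ and every $\delta\in(0,1)$, there is a continuous $m$ such that, with probability at least $1-\delta$, for any initial design and any tie-breaking:*

1. *$f(\mathbf x^*)-f(\mathbf x_n)\ge\Delta$ for every $n>N_0$;*
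2. *$\mathbf x_n$ converges to a point that is not a local maximizer of $f$ on $\mathcal X$;*
3. *$\sup_{\mathcal X}|\mu_n-S_n\mathbf y|\to\infty$.*

The quantity in the third statement is the one that the proof of (1) takes to be $O(\gamma_n)$.

**Corollary 3 (Critical exponent).** *Fix $d\ge3$, $\sigma>0$, $N_0\ge0$ and $\delta<1/2$. Use the standard $\beta_n$ and $\gamma_n=(n+1)^{-a}$ with $a>0$. Put $a^*=1/2$ for the SE kernel, and $a^*=\nu/(2\nu+d)$ for a Matérn kernel with $\nu>\max(2,d/2)$. Then $R_N=o(N)$ holds with probability at least $1-\delta$ for every convex body, every $f\in\mathcal H$ and every continuous $m$ if and only if $a\ge a^*$.*

*Proof.* On cubes, $G_n=O(\log^{d+1}n)$ for the SE kernel (Srinivas et al., 2010) and $G_n=\Theta(n^{d/(2\nu+d)})$ for the Matérn kernel (Janz et al., 2026). The same rates hold on a convex body, since it lies between two cubes. In both cases $\beta_n=n^{1-2a^*+o(1)}$ and $\beta_n/n^{1-2a^*}\to\infty$, with $1-2a^*<1/2$.

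If $a\ge a^*$, Theorem 1 gives sublinear regret. If $a<a^*$, apply Theorem 2 with $b$ slightly larger than $1-2a^*$. ∎

For these kernels the right side of (1) is $o(N)$ for every $a>0$. Hence (1) fails for all $0<a<a^*$.

## 5 Conclusion

An expert prior in the GP mean can mislead UCB permanently even though its weight tends to zero. In the settings of Corollary 3, the worst-case boundary among polynomial schedules is $\gamma_n\approx\sqrt{\beta_n/n}$. The exponential decay of `DynMeanBO` can be relaxed to this rate and no further.

The example is a worst case. Its domain is small and curved, and its prior is nonsmooth, has large amplitude and depends on the schedule. We do not determine the threshold for boxes, for $d\le2$, or for restricted families such as Gaussian priors.

## References

Y. Abbasi-Yadkori. *Online learning for linearly parametrized control problems*. PhD thesis, University of Alberta, 2012.

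Anonymous. Incorporating expert priors into Bayesian optimization via dynamic mean decay. Manuscript under review, n.d.

A. Ben Yahmed, M. Abeille, D. Janz, and C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.

I. Bogunovic and A. Krause. Misspecified Gaussian process bandit optimization. *NeurIPS*, 2021.

A. Ghosh, S. R. Chowdhury, and A. Gopalan. Misspecified linear bandits. *AAAI*, 2017.

J.-S. Giroux, R. Guay Hottin, and M. Bonizzato. HapBO: Harnessed $\alpha$-$\pi$ Bayesian optimization via expert natural language priors. arXiv:2611.25100, 2026.

C. Hvarfner, D. Stoll, A. Souza, M. Lindauer, F. Hutter, and L. Nardi. $\pi$BO: Augmenting acquisition functions with user beliefs for Bayesian optimization. *ICLR*, 2022.

D. Janz, A. Akhavan, and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

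D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

D. Yarotsky. Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization*, 2013.

## A Proof of Theorem 1

Write $\mu_n-f=\gamma_nm+\psi_n$, where $\psi_n=(S_nf-f)+S_n\boldsymbol\varepsilon-\gamma_nS_nm$. On $\mathcal E$, inequality (2) gives

$$\|\psi_n\|_n\le\|f\|+\sqrt{2G_n+2\log(1/\delta)}+\gamma_n\sqrt n\,\|m\|_\infty/\sigma .$$

This is at most $\omega_n$ beyond a deterministic index. From then on $|\mu_n-f|\le\gamma_n\|m\|_\infty+\omega_ns_n$, so

$$f(\mathbf x^*)-f(\mathbf x_{n+1})\le2\omega_ns_n(\mathbf x_{n+1})+2\gamma_n\|m\|_\infty .$$

Sum over $n$ and apply Cauchy–Schwarz. The claim follows from $\sum_{n<N}s_n^2(\mathbf x_{n+1})\le2G_N/\log(1+\sigma^{-2})$ (Srinivas et al., 2010) and $\sum_{n<N}\gamma_n=O(\sqrt{N\beta_N})$. ∎

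## B Proof of Theorem 2

The whole argument is deterministic on the event $\mathcal E$.

### B.1 Parameters

Choose exponents satisfying

$$b<\ell<\min(\tfrac12,1-2a),\qquad\max(b,3\ell-1)<2\chi<\eta<\ell,\qquad c=\tfrac{1-\ell}2 .$$

Then $c>a$, $c>\frac14>\chi$, $1-3c-\chi<0$ and $2a+2\chi<1$. Put $\kappa=1/100$ and $D=8^{1/a}$.

Four parameters are chosen **in this order**: $\rho$ small, $K$ large, $r$ small, and an integer $T$ large. Only $T$ depends on $(\beta_n)$, $(\gamma_n)$ and $\delta$.

In this appendix, $o(1)$ denotes a quantity that these choices make as small as we wish, uniformly over all indices and histories. Constants $C$ and $O(\cdot)$ do not depend on the four parameters. Constants $C_K$ may depend on $\rho$ and $K$.

Since $\omega_n/n^\chi\to0$, there are arbitrarily large $T$ for which $\omega:=\omega_T$ satisfies

$$\omega_n\le\omega\,(n/T)^\chi\qquad\text{for all }n\ge T. \tag{3}$$

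We take such a $T$. Put $\tau=K^{-\eta}$ and, for $j\ge0$,

$$n_j=TK^j,\qquad w_j=n_j^a,\qquad v_j=\kappa(\tau n_j)^a,$$

$$h_j=K^{2-cj}\,\omega\, T^{-1/2},\qquad\xi_j=K^{-1-\chi j}/\omega,\qquad L_j=n_jh_j^2=K^{4+\ell j}\omega^2 .$$

These satisfy

$$w_{j-1}=o(v_j),\qquad v_j=o(w_j),\qquad h_{j+1}w_{j+1}=o(h_jw_j). \tag{4}$$

As $T\to\infty$ we have $\omega\to\infty$ and $\omega^2/\sqrt T\to0$. Therefore

$$\sup_j h_j/\xi_j\to0,\qquad\sum_jn_jh_j^4\to0,\qquad\sum_jn_jh_j^3\xi_j\to0. \tag{5}$$

Because $T$ is chosen last, the quantities in (5) remain $o(1)$ after multiplication by any function of $\rho,K,r$.

### B.2 The Instance

**Domain.** Let

$$\mathcal X=\Big\{\mathbf x:\ x_1,x_2\ge0,\quad x_1^2+x_2^2+\sum_{l\ge4}|x_l|\le rx_3,\quad x_3\le r\Big\}.$$

Below, an *affine function* means an affine function of $(x_1,x_2,x_3)$. For $\psi\in\mathcal H$, let $J\psi(\mathbf x)=\psi(\mathbf 0)+\sum_{l\le3}\partial_l\psi(\mathbf 0)x_l$. We call its three linear coefficients the *slopes* of $\psi$ and denote them by $(u_1,u_2,M)$.

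On $\mathcal X$ we have $|\mathbf x|^2\le3rx_3$. Taylor's theorem thus gives

$$|\psi-J\psi|\le Crx_3\|\psi\|\ \text{ on }\mathcal X,\qquad|\psi-J\psi|\le C|\mathbf x|^2\|\psi\|\ \text{ on }\operatorname{span}(\mathbf e_1,\mathbf e_2,\mathbf e_3). \tag{6}$$

The *lift* $\bar P$ of an affine function $P$ is the element of least norm in $\mathcal H$ with $J\bar P=P$. By regularity it exists and satisfies $\|\bar P\|\le C|P|$, where $|P|$ is the norm of the coefficient vector.

**Objective.** Let $f$ be the lift of $x_3-x_1-x_2$.

**Peaks.** Let $[j]\in\{1,2\}$ have the parity of $j$. The points of *stage* $j$ are

$$\mathbf p_j=h_j\mathbf e_{[j]}+(h_j^2/r)\,\mathbf e_3\quad(j\ge0),\qquad\mathbf q_j=(1+\kappa)h_j\mathbf e_{[j-1]}+h_j\xi_j\mathbf e_3\quad(j\ge1).$$

We also use three starting points,

$$\mathbf b_1=\mathbf p_0,\qquad\mathbf b_2=\mathbf p_0+\rho h_0(\mathbf e_1-\mathbf e_2),\qquad\mathbf b_3=\mathbf p_0+\rho^2h_0\xi_1(\mathbf e_2+\mathbf e_3).$$

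Let $\Sigma'=\{\mathbf 0\}\cup\{\mathbf p_j,\mathbf q_j:j\ge1\}$ and $\Sigma=\Sigma'\cup\{\mathbf b_1,\mathbf b_2,\mathbf b_3\}$. By (5) and (6):

- $\Sigma\subset\mathcal X$;
- on $\Sigma$ we have $f\le0$ and $x_3\le\xi_1(x_1+x_2)$;
- $f(\mathbf b_l)=-h_0+O(h_0^2/r)$ for $l=1,2,3$.

**Prior.** Set $g(\mathbf 0)=g(\mathbf b_l)=0$ and, for $j\ge1$,

$$g(\mathbf p_j)=h_jw_j,\qquad g(\mathbf q_j)=h_j(w_j+v_j).$$

Extend $g$ to $\mathcal X$ and define the prior by

$$g(\mathbf x)=\max_{\mathbf z\in\Sigma}\big\{g(\mathbf z)-H_{\mathbf z}|\mathbf x-\mathbf z|\big\},\qquad m=g-Wf,\qquad W=\frac{\omega w_0}{2\|f\|}.$$

Here $H_{\mathbf 0}=C_*W$, where $C_*$ depends only on $\rho$ and $K$ and is fixed in Lemma 4.

For $\mathbf z\ne\mathbf 0$, take $H_{\mathbf z}\ge H_{\mathbf 0}$ so large that the cone at $\mathbf z$ exceeds the cone at $\mathbf 0$ only inside a ball around $\mathbf z$ of radius at most $(z_1+z_2)/4$. We require these balls to be disjoint. Lemma 4 imposes one further lower bound on $H_{\mathbf z}$.

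Then $g$ has the prescribed values on $\Sigma$. It is continuous, because the balls accumulate only at $\mathbf 0$ and the peak heights tend to zero. Moreover,

$$\|g\|_\infty\le CrH_{\mathbf 0}+h_0w_0=o(W).$$

**Decomposition.** For any design, its *fit* is the minimizer of $\mathcal L$ with targets $0$ at the $N_0$ initial points and targets $g$ at all other points. Let $\theta_n$ be the fit of the actual design at time $n$. Then

$$\alpha_n=\hat f_n+\omega_ns_n+\gamma_n(g-\theta_n),\qquad\hat f_n=f-(1+\gamma_nW)(f-S_nf)+\zeta_n, \tag{7}$$

where $\zeta_n=S_n\boldsymbol\varepsilon-\gamma_n(S_ng-\theta_n)$.

By (2), $\|S_ng-\theta_n\|_n\le\sqrt{N_0}\|g\|_\infty/\sigma=o(W)$ and $\|f-S_nf\|_n\le\|f\|$. Also $\gamma_TW\|f\|=(\frac12+o(1))\omega$. Admissibility now gives

$$\|\zeta_n\|_n=o(\gamma_nW)\quad(n\le T),\qquad\|\hat f_n-f\|_n\le\omega_n\quad(n\ge T). \tag{8}$$

### B.3 The First $2T$ Queries

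**Lemma 4.** *The slopes $H_{\mathbf z}$ can be chosen so that the following hold. At times $N_0\le n\le n_1$, the query lies in $\Sigma$. At times $N_0\le n\le n_{j+1}$, a query at which the cone at $\mathbf z\in\{\mathbf p_j,\mathbf q_j\}$ attains the maximum defining $g$ equals $\mathbf z$.*

*Proof.* Every $\psi\in\mathcal H$ is $C\|\psi\|$-Lipschitz, so $s_n$ is $C$-Lipschitz. Suppose $\gamma_nH_{\mathbf z}$ exceeds the Lipschitz constant of $\alpha_n-\gamma_ng$. Then $\mathbf z$ has a strictly larger acquisition value than any other point at which its cone attains the maximum.

For $n\le n_1$, assume inductively that all earlier noninitial queries lie in $\Sigma$. By (2),

$$\|\theta_n\|\le C\sqrt{n_1}\,h_1w_1\le C_KW. \tag{9}$$

Also $1+\omega_n\le C_K\gamma_nW$. By (7) and (8), the Lipschitz constant is at most $C_K\gamma_nW$, with $C_K$ independent of $C_*$. Taking $C_*>C_K$ proves the first claim.

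For $n\le n_{j+1}$, the estimate $\|\theta_n\|\le\sqrt n\,W/\sigma$ and (8) bound the Lipschitz constant deterministically, independently of the cone slopes. A large $H_{\mathbf z}$ therefore gives the second claim. ∎

**Lemma 5.** *We have $s_{2T}\le CT^{-1/2}$ at $\mathbf 0,\mathbf b_1,\mathbf b_2,\mathbf b_3$. The slopes of every $\psi\in\mathcal H$ satisfy*

$$|u_1|+|u_2|\le\frac{C\|\psi\|_{2T}}{\rho\sqrt{L_0}},\qquad\xi_1|M|\le\frac{C\|\psi\|_{2T}}{\rho^2\sqrt{L_0}}. \tag{10}$$

*Proof.* For affine $P$, let $E(P)$ be the maximum of $|P|$ over these four points. Taking differences between them gives

$$|u_2+Mh_0/r|\le\frac{2E(P)}{h_0},\qquad|u_1-u_2|\le\frac{2E(P)}{\rho h_0},\qquad\xi_1|u_2+M|\le\frac{2E(P)}{\rho^2h_0}.$$

By (5), it follows that

$$|u_1|+|u_2|\le\frac{CE(P)}{\rho h_0},\qquad\xi_1|M|\le\frac{CE(P)}{\rho^2h_0},\qquad\sup_{\Sigma'}|P-P(\mathbf 0)|=o(E(P)). \tag{11}$$

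Since $h_0^2\le T^{-1/2}$, (10) follows from the first claim, (6) and (11). We prove the first claim in three steps.

*Step 1: only starting points are queried up to time $c_1T$, for a small constant $c_1\in(0,1)$.* Assume this holds before time $n$. Let $\psi_0$ be the lift of the constant $-h_0$. Its loss for the targets $f$ is at most $C(h_0^2+r^2+Th_0^4/r^2)=o(1)$. By (2), (7) and (8),

$$\hat f_n=-\gamma_nWf+(1+\gamma_nW)\psi_0+\zeta_n',\qquad\|\zeta_n'\|_n=o(\gamma_nW). \tag{12}$$

Here $\theta_n=0$. For $\mathbf z\in\Sigma'$ we have $|\mathbf z|=o(h_0)$ and $g(\mathbf z)=o(Wh_0)$. Hence

$$\alpha_n(\mathbf b_1)-\alpha_n(\mathbf z)\ge(1-o(1))\gamma_nWh_0-C\omega h_0 .$$

For $n\le c_1T$ we have $\gamma_nW\ge c_1^{-a}\omega/C$, so this is positive when $c_1$ is small. Lemma 4 completes the induction.

*Step 2: all three starting points have small variance.* At some time $n\in[c_1T/2,c_1T]$, the algorithm selects a point $\mathbf b_l$ that it has already queried at least $c_1T/7$ times. Thus $s_n(\mathbf b_l)\le CT^{-1/2}$.

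At that time $\gamma_nW\le C\omega$, and $\omega\le C\omega_n$ by admissibility. The first two terms in (12) vary by $O(\omega h_0^2/r)=o(\omega T^{-1/2})$ over the starting points. The third is bounded by $o(\omega_n)s_n$. So $\alpha_n(\mathbf b_{l'})\le\alpha_n(\mathbf b_l)$ yields $s_n(\mathbf b_{l'})\le CT^{-1/2}$ for each $l'$. These bounds persist at later times.

*Step 3: every query at a time $T\le n<2T$ lies in $\Sigma'$.* For $T\le n\le2T$, let $N'$ be the number of noninitial queries so far in $\Sigma'$. Suppose $N'\ge1$ and $\|\psi\|_n\le1$. Then $|\psi|\le\sigma/\sqrt{N'}$ at one of these queries.

Step 2, (6) and (11) give $E(J\psi)\le C/\sqrt{N'}+o(E(J\psi))$. Therefore $s_n\le C/\sqrt{N'}$ at all four points. Since $\|\theta_n\|_n\le C\sqrt{N'}h_1w_1$, we obtain $\gamma_n|\theta_n|=o(h_0)$ there. This also holds if $N'=0$, when $\theta_n=0$.

By (8) and $\omega_nT^{-1/2}=o(h_0)$,

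$$\alpha_n(\mathbf 0)\ge-o(h_0),\qquad\alpha_n(\mathbf b_l)\le-h_0+2\omega_ns_n(\mathbf b_l)+o(h_0)=-(1-o(1))h_0 .$$

So no starting point is selected. At time $2T$ we have $N'\ge T$, which proves the first claim. ∎

### B.4 The Fit Follows the Last Four Peaks

Order the peaks by setting

$$(\mathbf z_{2j-1},T_{2j-1},\Lambda_{2j-1})=(\mathbf q_j,\tau n_j,\tau L_j),\qquad(\mathbf z_{2j},T_{2j},\Lambda_{2j})=(\mathbf p_j,n_j,L_j).$$

Then $T_i=o(T_{i+1})$ and $\Lambda_i=o(\Lambda_{i+1})$.

A *design of level $i\ge0$* consists of the first $2T$ points together with between $T_l/(2D)$ and $DT_l$ further copies of $\mathbf z_l$, for each $1\le l\le i$. We write $\|\cdot\|_*$ for the norm $\|\cdot\|_n$ of such a design.

**Lemma 6.** *Let $\theta$ be the fit of a design of level $i$, with slopes $(u_1,u_2,M)$, and let $j=\lfloor i/2\rfloor$.*

- *(a) If $i\le1$, then $|u_1|+|u_2|+\xi_1|M|=o(w_0)$.*
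- *(b) If $i=2j\ge2$, then $u_{[j-1]}=o(v_j)$, $\ -2v_j\le u_{[j]}\le o(v_j)$, and $v_j/(2\xi_{j-1})\le M\le2v_j/\xi_j$.*
- *(c) If $i=2j+1\ge3$, then $u_{[j-1]}=o(w_j)$, and both $u_{[j]}$ and $M\xi_j$ equal $(1+o(1))w_j$.*
- *(d) If $i\ge2$, then $|\theta(\mathbf 0)|\le Ch_jw_j$ and $\|\theta\|\le CM$.*
- *(e) If $i\ge3$, then $|\partial_1\psi(\mathbf 0)|+|\partial_2\psi(\mathbf 0)|\le C\Lambda_{i-3}^{-1/2}\|\psi\|_*$ for every $\psi\in\mathcal H$.*

*Proof.* By (2), (5) and (6), every affine $P$ satisfies

$$\|\theta-\bar P\|_*^2\le C|P|^2+C\sum_{t>N_0}(g-P)(\mathbf x_t)^2. \tag{13}$$

The counts, Lemma 5 (for $l=0$), (5) and (6) also give

$$|J\psi(\mathbf z_l)|\le CT_l^{-1/2}\|\psi\|_*\qquad(0\le l\le i). \tag{14}$$

*Levels 0 and 1.* Take $P\equiv g(\mathbf q_1)$. The right side of (13) is at most $CT(h_1w_1)^2=CK^{2(a-c)}L_0w_0^2$. Now (10) gives (a).

*Level 2.* Let $P$ be the affine function of $x_3$ alone that equals $g$ at $\mathbf q_1$ and $\mathbf p_1$. Its slope is $(1+o(1))v_1/\xi_1$, and $|g-P|\le C\rho^2h_0v_1$ on $\Sigma$. Since $\xi_1^{-2}\le L_0/K$, the right side of (13) is at most $C\rho^4L_0v_1^2$.

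By (10), $|u_1|+|u_2|\le C\rho v_1$. By (14), $J\theta-g=o(h_1v_1)$ at $\mathbf q_1$ and $\mathbf p_1$. Hence $M\xi_1=(1+o(1))v_1$ and $|\theta(\mathbf 0)|\le Ch_1w_1$. This proves (b) for $i=2$.

*Levels $i\ge3$: interpolation.* Put $(\bar w,j_*)=(w_j,j-1)$ if $i$ is odd, and $(\bar w,j_*)=(v_j,j-2)$ if $i$ is even. Let $\bar M=\bar w/\xi_{j_*+1}$. Describe an affine function $P$ with slopes $(u_1',u_2',M')$ by

$$X=\big(P(\mathbf 0)/h_j,\ u'_{[j]},\ u'_{[j-1]},\ M'\xi_{j_*+1}\big).$$

Consider its values at $\mathbf z_{i-3},\dots,\mathbf z_i$. Divide those of stage $j-1$ by $h_{j-1}$, and the others by $h_j$. Up to $o(|X|)$, the normalized values are

$$\begin{aligned}&\big(X_3,\ \ X_1+(1+\kappa)X_3+X_4,\ \ X_1+X_2,\ \ X_1\big)&&(i\text{ odd}),\\&\big((1+\kappa)X_2+X_4,\ \ X_3,\ \ X_1+(1+\kappa)X_3,\ \ X_1+X_2\big)&&(i\text{ even}).\end{aligned}$$

Both linear maps are invertible. With (14), this gives

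$$|X(J\psi)|\le C\Lambda_{i-3}^{-1/2}\|\psi\|_*, \tag{15}$$

which proves (e).

Now let $P$ interpolate $g$ at these four points. For odd $i$, the normalized values of $g$ are $w_j((0,1,1,0)+o(1))$, by (4). For even $i$, those of $g-h_jw_j$ are $v_j((0,0,1,0)+o(1))$. Solving the two systems gives

$$\begin{aligned}X(P)&=w_j\big((0,1,0,1)+o(1)\big)&&(i\text{ odd}),\\X(P-h_jw_j)&=v_j\big((1,-1,0,1+\kappa)+o(1)\big)&&(i\text{ even}).\end{aligned} \tag{16}$$

*Levels $i\ge3$: the loss of the interpolant.* We show that the right side of (13) is $o(\Lambda_{i-3}\bar w^2)$. Note that $L_{j_*}\le\Lambda_{i-3}$ and $\tau L_{j-1}\le\Lambda_{i-3}$. There are four contributions to consider.

1. The coefficient term satisfies $|P|^2\le C\bar M^2$, and $\bar M^2\le\bar w^2K^{-2}L_j=o(\tau L_{j-1}\bar w^2)$.

2. At a point $\mathbf z_l$ with $1\le l\le i-4$, of stage $j'$, we have $|g-P|\le C(\bar wh_{j'}+\bar Mx_3)$. The sequences $\Lambda_l$ and $L_{j'}\xi_{j'}^2$ grow geometrically. Using (5) for the third coordinates of the points $\mathbf p_{j'}$, these points contribute at most
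$$C\Lambda_{i-4}\bar w^2+C\bar M^2\big(1+\tau L_{j_*}\xi_{j_*}^2\big).$$
This is small enough, because $\bar M^2\tau L_{j_*}\xi_{j_*}^2=K^{2\chi-\eta}L_{j_*}\bar w^2$ and $2\chi<\eta$.

3. If $i\ge4$, the first $2T$ points contribute at most $CL_0(\bar w^2+\bar M^2\xi_1^2)\le CK^{2\chi j_*}L_0\bar w^2$. This is $o(L_{j_*}\bar w^2)$ when $j_*\ge1$. In the remaining case $i=4$, it is $o(\Lambda_1\bar w^2)$.

4. If $i=3$, then $P(\mathbf b_1)=g(\mathbf b_1)=0$, and (16) gives $|g-P|\le C\rho h_0w_1$ on $\Sigma$. So the first $2T$ points contribute at most $C\rho^2\Lambda_0\bar w^2$.

By (13) and (15), $X(J\theta-P)=o(\bar w)$. Together with (16), this proves (b), (c) and the bound on $\theta(\mathbf 0)$.

*The norm bound in (d).* Write $\theta=\theta'+\theta''$, where $\theta'$ is the lift of $J\theta$. Then $\|\theta'\|\le CM$, $J\theta''=0$ and $\theta'\perp\theta''$. Let $g_t$ denote the targets. Stationarity of $\mathcal L$ in the direction $\theta''$ gives

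$$\|\theta''\|^2\le\|\theta''\|_*^2=\sigma^{-2}\sum_t\big(g_t-\theta'(\mathbf x_t)\big)\,\theta''(\mathbf x_t).$$

By (6), each initial point contributes at most $CMr^2\|\theta''\|$.

Count the other points among the first $2T$ as stage 0. Each stage $j'\le j+1$ then has at most $Cn_{j'}$ points. At those points $|\theta''|\le Ch_{j'}^2\|\theta''\|$. Since $w_j\le C_KM\xi_j$ by (b) and (c), we also have $|g-\theta'|\le C_KMh_{j'}\xi_{j'}$ there. By (5),

$$\|\theta''\|\le CMr^2+C_KM\sum_{j'}n_{j'}h_{j'}^3\xi_{j'}=o(M).\qquad∎$$

### B.5 The Trajectory

Let $I_0=[2T,T_1/D)$, and let $I_i=[T_i/D,T_{i+1}/D)$ for $i\ge1$.

**Lemma 7.** *At every time $n\in I_i$ the query is $\mathbf z_{i+1}$, except that it may be $\mathbf z_i$ when $i\ge1$ and $n<DT_i$.*

*Proof.* We use induction on $n$ and write $\gamma=\gamma_n$. By the induction hypothesis, the current design is a design of level $i$ together with fewer than $T_{i+1}$ further copies of $\mathbf z_{i+1}$.

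Adding $N'$ copies of a point $\mathbf z$ changes a fit by a fixed function times $N'/(\sigma^2+N's^2(\mathbf z))$, where $s$ is the standard deviation before the addition. This factor increases with $N'$. Comparing with $N'=0$ and $N'=\lceil T_{i+1}\rceil$ shows that $\theta_n$ is a convex combination of fits of levels $i$ and $i+1$. Let $(u_1,u_2,M)$ be its slopes.

*Step 1: expansion of the acquisition function.* In this step let $j=\lfloor i/2\rfloor$, so that $n\le n_{j+1}$. By (3), $K^2\omega_n^2$ is at most $L_0$ when $i\le2$, and at most $\Lambda_{i-3}$ when $i\ge3$. Thus (6), (10) and Lemma 6(e) give

$$\omega_n\sup_{\|\psi\|_n\le1}|\psi(\mathbf x)-\psi(\mathbf 0)|\le o(1)(x_1+x_2)+C\omega_nx_3 .$$

By (8), this bounds the increments from $\mathbf 0$ to $\mathbf x$ of both $\hat f_n-f$ and $\omega_ns_n$. Put $F=\alpha_n-\alpha_n(\mathbf 0)$. Then (6) and (7) yield

$$F(\mathbf x)=\gamma g(\mathbf x)-\sum_{l=1,2}\big(1+\gamma u_l+o(1)\big)x_l-\big(\gamma M+O(\omega_n+r\gamma\|\theta_n\|)\big)x_3. \tag{17}$$

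If $i\ge2$, Lemma 6 gives $\|\theta_n\|\le CM$ and $M\ge w_{j-1}/\xi_{j-1}$. Therefore

$$\gamma M\ge\tfrac12K^{1-2a-2\chi}\,\omega\,(n/T)^\chi . \tag{18}$$

By (3), the $O(\cdot)$ term in (17) is then $o(\gamma M)$.

If $i\le1$, Lemma 4 lets us restrict attention to $\Sigma$, where $x_3\le\xi_1(x_1+x_2)$. By (3) and (9), $\xi_1(\omega_n+r\gamma\|\theta_n\|)\le K^{-1}+C_Kr=o(1)$. So the $O(\cdot)$ term can be absorbed into the $o(1)$ terms of (17).

*Step 2: the slopes.* Lemma 6 and (4) give the following estimates.

If $i=2j-1$ is odd, then $\gamma v_j\le9\kappa$ and

$$u_{[j-1]}=o(v_j),\qquad-2v_j\le u_{[j]}\le o(v_j),\qquad-o(v_j)\le M\xi_j\le2v_j .$$

If $i=2j$ is even, then $\gamma w_j\le9$ and, for some $\vartheta\in[0,1]$,

$$u_{[j-1]}=o(w_j),\qquad u_{[j]}=(\vartheta+o(1))w_j,\qquad M\xi_{j+1}=o(w_j).$$

In the even case with $j\ge1$, we also have $M\xi_j=(\vartheta+o(1))w_j$. From now on $j$ has the meaning given in these two cases.

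*Step 3: only current and later peaks compete.* In both cases $1+\gamma u_l\ge0.8$ for $l=1,2$. Hence

$$F(\mathbf x)\le\gamma g(\mathbf x)-\tfrac12(x_1+x_2+x_3), \tag{19}$$

on all of $\mathcal X$ if $i\ge2$, and on $\Sigma$ if $i\le1$.

Since $F(\mathbf 0)=0$, a query $\mathbf x\ne\mathbf 0$ must have $g(\mathbf x)>0$. So $g(\mathbf x)$ is given by the cone of a peak of some stage $j'\ge1$. There $x_1+x_2\ge h_{j'}/2$ and $g\le2h_{j'}w_{j'}$, so (19) forces $\gamma w_{j'}\ge1/8$.

This implies $j'\ge j$ and $n\le n_{j'+1}$. By Lemma 4, the query is that peak itself.

*Step 4: the case $i=2j-1$.* Here $\gamma w_j\ge7$, and (17) gives

$$F(\mathbf p_j)\ge h_j\big(\gamma w_j-1-o(1)\big),\qquad F(\mathbf q_j)\le h_j\big(\gamma w_j+\gamma v_j-1-\kappa+o(1)\big).$$

In particular $F(\mathbf p_j)\ge\gamma h_jw_j/2$. By (4) and (19), this exceeds the value of $F$ at $\mathbf 0$ and at all later stages. So the query is $\mathbf q_j$ or $\mathbf p_j$. If $n\ge DT_i$, then $\gamma v_j\le\kappa/7$, and the query is $\mathbf p_j$.

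*Step 5: the case $i=2j$.* Here $\gamma v_{j+1}\ge7\kappa$, $\gamma w_{j+1}\ge7$ and $u_{[j]}=o(v_{j+1})$. So (17) gives

$$F(\mathbf p_{j+1})=h_{j+1}\big(\gamma w_{j+1}-1+o(1)\big),$$

$$F(\mathbf q_{j+1})-F(\mathbf p_{j+1})=h_{j+1}\big((1+o(1))\gamma v_{j+1}-\kappa+o(1)\big)>0 .$$

As in Step 4, it follows that $\mathbf q_{j+1}$ beats $\mathbf 0$ and every peak after it. This settles the case $j=0$.

For $j\ge1$ we also have

$$F(\mathbf p_j)=h_j\big((1-\vartheta)\gamma w_j-1+o(1)\big),\qquad F(\mathbf q_j)=F(\mathbf p_j)-(\kappa+o(1))h_j .$$

So the query is $\mathbf p_j$ or $\mathbf q_{j+1}$. If $n\ge DT_i$, then $\gamma w_j\le1/7$ and $F(\mathbf p_j)<0$, so the query is $\mathbf q_{j+1}$. ∎

### B.6 Completion of the Proof

By Lemmas 4 and 7, every noninitial query lies in $\Sigma$, where $f\le0$. Lemma 7 also gives $\mathbf x_n\to\mathbf 0$.

By (6), $f(t\mathbf e_3)\ge t/2$ for $0\le t\le r$. So the first statement of Theorem 2 holds with $\Delta=r/2$, and $\mathbf 0$ is not a local maximizer, which is the second statement.

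For the third statement, let $n\to\infty$ with all parameters fixed. By (17) and (18), $F(r\mathbf e_3)\le-c'n^\chi$ for some $c'>0$ and all large $n$. By (8) and Lemma 6(d), $\alpha_n(\mathbf 0)$ is at most $2\omega_n$ plus a bounded term. On $\mathcal E$ we also have $|S_n\mathbf y|\le\|f\|+\omega_n$ for large $n$. Since $\mu_n\le\alpha_n$ and $\omega_n/n^\chi\to0$, we conclude that $(\mu_n-S_n\mathbf y)(r\mathbf e_3)\to-\infty$. ∎
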